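\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\Pp}{{\sf P}}
\newcommand{\Q}{{\sf Q}}
\newcommand{\CV}{{\sf CV}}
\newcommand{\Hn}{{\cal H}_n}
\newcommand{\T}{^{\intercal}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{Optimal Cross Validation for\\ Nonparametric Dyadic Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandwidth selection for local linear quantile regression with directed dyadic data on $n$ nodes. The order of the best bandwidth depends on the strength of the latent node effects, which is unknown. We prove that leave-two-node-out cross validation satisfies an oracle inequality with leading constant tending to one, uniformly over the strength and form of the dyadic dependence. The selected bandwidth is asymptotically as good as the best one for the realized sample in non-degenerate, degenerate and intermediate models, which answers a question of Bravo, Li and Li (2026). The resulting estimator attains the minimax rate without knowledge of the smoothness or the dependence. We also prove that both nodes must be deleted: leaving out one dyad or one node is optimal only when the node effects are too weak to affect the estimation error. In a fixed non-degenerate model these two rules collapse to the smallest bandwidth offered, and their error can decay more slowly than any power of $n$.
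\end{abstract}

\section{Introduction}

Trade flows, cross-border investment and social ties are recorded on pairs of units. Each unit takes part in many pairs and brings the same unobserved attributes to all of them. The amount of information in such a sample therefore depends on how much those attributes matter. It may behave like a sample of size $n$, the number of units, or like one of size $n(n-1)$, the number of pairs (Menzel, 2021).

Let $Y_{ij}$ be the outcome directed from node $i$ to node $j$, let $X_i$ be a $d$-dimensional attribute of node $i$, and put $W_{ij}=(X_i\T,X_j\T)\T$. Graham, Niu and Powell (2021) obtain minimax rates for the regression of $Y_{ij}$ on $W_{ij}$, and Cattaneo, Feng and Underwood (2024) develop inference for dyadic kernel density estimators that adapts to degeneracy. Bravo, Li and Li (2026), henceforth BLL, introduce a local linear estimator of the conditional quantile function. They show that its best bandwidth has order $n^{-1/(d+4)}$ when the node effects are non-degenerate and order $n^{-1/(d+2)}$ when the residuals are independent.

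Since the analyst does not know which order applies, BLL propose leave-two-node-out (LTNO) cross validation, in which $Y_{ij}$ is predicted from the dyads that involve neither $i$ nor $j$. In their simulations it adapts to both cases, whereas deleting a single dyad tends to undersmooth. They give an intuitive explanation and leave the optimality of LTNO as an open problem.

For independent data, the optimality of least squares cross validation is due to Stone (1984) and H\"ardle and Marron (1985). Li, Li and Li (2021) treat quantile regression by splitting the sample. Positive serial correlation is known to make cross validation undersmooth (Hart, 1991), and when the data are independent curves the remedy is to delete a whole curve (Rice and Silverman, 1991; Hart and Wehrly, 1993). A complete network, however, cannot be partitioned into independent clusters. Network cross validation (Chen and Lei, 2018; Li, Levina and Zhu, 2020) holds out edges, because its target is the realized matrix of link probabilities, node effects included. Park and Marcotte (2012) document empirically that validating on pairs which share nodes with the training set overstates accuracy on new nodes. We know of no earlier optimality theorem for cross validation in nonparametric dyadic regression.

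This paper has three main results. First, LTNO obeys an oracle inequality with leading constant tending to one, with no condition on degeneracy, and consequently attains the minimax rate at every strength of dependence. Second, the ratio of its loss to that of the best bandwidth tends to one. This holds in non-degenerate, degenerate and intermediate models under a mild regularity condition on the node effects, and for $d\geq3$ even that condition can be dropped. Third, deleting fewer than two nodes reverses the sign of the node variance term in the criterion. We find the exact strength of dependence at which such rules stop being optimal, and the bandwidth that they select beyond it.

The main difficulty is the precision required. In a degenerate model with $d=1$ the losses to be compared have order $n^{-4/3}$, although there are only $n$ independent nodes. The Bahadur remainder of a single quantile fit is much larger than this, so linearizing each fit is not enough. We instead bound the effect on a fit of resampling one node, two nodes or one dyad. We then use a moment inequality, obtained by the method of Bousquet, Klochkov and Zhivotovskiy (2020), once for each held-out node.

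Section \ref{sec2} defines the estimator and the criteria. Section \ref{sec3} states the results and Section \ref{sec4} concludes. The main proofs are in Appendix A and the technical lemmas are in Appendix B.

\section{Local linear estimation and cross validation}\label{sec2}

We use the conditionally independent dyad model
\begin{equation}\label{model}
Y_{ij}=G(X_i,X_j,U_i,U_j,V_{ij}),\qquad 1\leq i\neq j\leq n,
\end{equation}
where $\{X_i\}$, $\{U_i\}$ and $\{V_{ij}\}$ are mutually independent i.i.d.\ families and $X_i\in[0,1]^d$. The unknown function $G$ may change with $n$. Any dependence of $U_i$ on $X_i$ can be absorbed into $G$. Fix $\tau\in(0,1)$. Let $F(\cdot|w)$, $f(\cdot|w)$ and $\Q(w)$ be the distribution function, density and $\tau$-quantile of $Y_{12}$ given $W_{12}=w$. Write $w=(x_\circ\T,x_\bullet\T)\T$, let $f_X$ be the density of $X_i$, and put
\[
f_0(w)=f(\Q(w)|w),\qquad f_W(w)=f_X(x_\circ)f_X(x_\bullet),\qquad \av{c_{ij}}=\frac1{n(n-1)}\sum_{i\neq j}c_{ij}.
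\]

Let $\rho_\tau(y)=y[\tau-I(y<0)]$. The local linear fit at $w$ from a set $\cal T$ of dyads is the intercept $\theta_1$ of a minimizer of
\begin{equation}\label{fit}
\sum_{(k,l)\in{\cal T}}\rho_\tau\big(Y_{kl}-\theta_1-\theta_2\T(W_{kl}-w)/h\big)\,K\big((W_{kl}-w)/h\big).
\end{equation}
Ties are broken by any measurable rule that uses only the dyads in $\cal T$ with positive weight. We write $\widehat\Q_h$ for the fit from all dyads. The fits $\widehat\Q_h^{-(i,j)}$, $\widehat\Q_h^{-\{i\}}$ and $\widehat\Q_h^{-\{i,j\}}$ omit, respectively, the dyad $(i,j)$, all dyads involving $i$, and all dyads involving $i$ or $j$. We index the criteria by the number of deleted nodes:
\begin{align*}
\CV_0(h)&=\av{\rho_\tau\big(Y_{ij}-\widehat\Q_h^{-(i,j)}(W_{ij})\big)},\\
\CV_1(h)&=\tfrac12\av{\rho_\tau\big(Y_{ij}-\widehat\Q_h^{-\{i\}}(W_{ij})\big)+\rho_\tau\big(Y_{ij}-\widehat\Q_h^{-\{j\}}(W_{ij})\big)},\\
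\CV_2(h)&=\av{\rho_\tau\big(Y_{ij}-\widehat\Q_h^{-\{i,j\}}(W_{ij})\big)}.
\end{align*}
The last is the LTNO criterion of BLL. Let $\widehat h_s$ minimize $\CV_s$ over a deterministic grid $\Hn$ with extreme points $h_{\min}$ and $h_{\max}$. The quantity $\CV^\circ=\av{\rho_\tau(Y_{ij}-\Q(W_{ij}))}$ does not involve $h$. We measure accuracy by
\begin{equation}\label{loss}
L(h)=\tfrac12\av{f_0(W_{ij})\big[\widehat\Q_h(W_{ij})-\Q(W_{ij})\big]^2}.
\end{equation}
When $f_0$ is constant, as in the simulations of BLL, this is a multiple of the average squared error that they report. The boundary is not trimmed.

\section{Asymptotic theory}\label{sec3}

We first give the oracle inequality, then the optimality theorem, then the results for the other two criteria, and finally the minimax rate.

\subsection{An oracle inequality}

In the following conditions $C_0$ is a fixed constant.

\begin{assumption}\label{a1}
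For some $\beta\in(0,2]$ and every $w$, there is a vector $\dot\Q(w)$ such that $|\Q(w')-\Q(w)-\dot\Q(w)\T(w'-w)|\leq C_0|w'-w|^\beta$ for all $w'$.
\end{assumption}

\begin{assumption}\label{a2}
(i) $C_0^{-1}\leq f_X\leq C_0$ on $[0,1]^d$.

(ii) For every $w$, $f_0(w)\geq C_0^{-1}$ and $f(\cdot|w)$ is $C_0$-Lipschitz.

(iii) Given $(W_{12},U_1,U_2)$, the outcome $Y_{12}$ has a density bounded by $C_0$. For every $w$,
\[
\E\,{\sf Var}\big(I(Y_{12}\leq\Q(w))\mid W_{12}=w,U_1,U_2\big)\geq C_0^{-1}.
\]
\end{assumption}

\begin{assumption}\label{a3}
(i) $K(s_\circ,s_\bullet)=K_0(s_\circ)K_0(s_\bullet)$, where $K_0$ is a symmetric Lipschitz probability density on $\mathbb R^d$ that vanishes outside $[-1,1]^d$ and is largest at zero.

(ii) $\Hn$ has at most $n^{C_0}$ points. Both $nh_{\min}^d$ and $1/h_{\max}$ grow faster than every power of $\log n$.
\end{assumption}

\begin{remark}
Assumption \ref{a2} is stronger than the pointwise conditions of BLL. Part (iii) requires the dyad shock to be continuous and non-negligible. It does not require additivity or any particular size of the node effects. The grid may cover almost the whole range in which the estimator is consistent. For example, the geometric grid with ratio $1+1/\log n$ and
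\begin{equation}\label{grid}
nh_{\min}^d\sim 1/h_{\max}\sim\exp\{(\log\log n)^2\}
\end{equation}
meets every condition on $\Hn$ in this paper.
\end{remark}

The sender ($r=1$) and receiver ($r=2$) effects are
\[
a_r(y,w,u)=\Pp(Y_{12}\leq y\mid W_{12}=w,U_r=u)-F(y|w).
\]
We measure their size by
\[
\gamma(t)=\sup\big\{p^{-1}\|a_r(y,w,U_1)\|_p:\ r=1,2,\ p\geq2,\ w\in[0,1]^{2d},\ |y-\Q(w)|\leq t\big\}.
\]
Always $\gamma(\infty)\leq1/2$, and degeneracy at level $\tau$ means $\gamma(0)=0$. The next proposition says that the LTNO criterion and the loss follow the same curve.

\begin{prop}\label{p1}
Under Assumptions \ref{a1}--\ref{a3} there are positive constants $c,C,C_1,n_0$, depending only on $d,\tau,\beta,C_0,K_0$ and the sequence of grids, with the following property. Put
\[
m=nh^d,\qquad \gamma_h=\gamma(C_1h^\beta),\qquad \Delta(h)=\gamma_h^2/n+n^{-3/2}.
\]
There is a function $R(h)$, depending on the data only through $X_1,\dots,X_n$, such that for $n\geq n_0$, with probability at least $1-n^{-2}$, all $h\in\Hn$ satisfy
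\begin{gather}
cm^{-2}\leq R(h)\leq C\big(h^{2\beta}+\gamma_h^2/m+m^{-2}\big),\label{Rb}\\
|\CV_2(h)-\CV^\circ-R(h)|+|L(h)-R(h)|\leq\frac{R(h)}{(\log n)^2}+(\log n)^C\Delta(h).\label{approx}
\end{gather}
\end{prop}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, for $n\geq n_0$ and with probability at least $1-n^{-2}$,
\begin{equation}\label{oracle}
L(\widehat h_2)\leq\Big(1+\frac1{\log n}\Big)\min_{h\in\Hn}L(h)+(\log n)^C\Big(\frac{\gamma(\infty)^2}{n}+\frac1{n^{3/2}}\Big).
\end{equation}
Here $C$ and $n_0$ depend on the same quantities as in Proposition \ref{p1}.
\end{theorem}

\begin{remark}
A remainder of order $1/n$ would be too large for degenerate models with $d\leq2$, where the best loss has order $n^{-4/(d+2)}$. In (\ref{oracle}) the $1/n$ term shrinks with the node effects, and the other term is smaller than $n^{-4/3}$.
\end{remark}

\subsection{Asymptotic optimality}

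Write $a_r(w)=a_r(\Q(w),w,U_1)$ and $\kappa=\int K_0^2$. For twice differentiable $\Q$ let $b(w)=\frac12\int s\T\Q''(w)sK(s)ds$, and define
\begin{gather*}
B=\int b^2f_0f_W,\qquad \nu^\dag=\kappa^2\tau(1-\tau)\int\frac{dw}{f_0(w)},\\
\nu_n=\int\frac{\|a_1(w)\|_2^2f_X(x_\bullet)+\|a_2(w)\|_2^2f_X(x_\circ)}{f_0(w)}\,dw.
\end{gather*}
Let $h_{\sf opt}$ be the minimizer over $h>0$ of
\begin{equation}\label{M}
M(h)=\frac12\Big[Bh^4+\frac{\kappa\nu_n}{nh^d}+\frac{\nu^\dag}{n^2h^{2d}}\Big].
\end{equation}

\begin{assumption}\label{a4}
(i) The law of $(Y_{12},W_{12})$ does not change with $n$. The functions $f_X$ and $f_0$ are continuous, $\Q$ is twice continuously differentiable, $\beta=2$ and $B>0$.

(ii) The largest ratio of consecutive grid points tends to one, $h_{\min}=o(n^{-1/(d+2)})$ and $n^{-1/(d+4)}=o(h_{\max})$.
\end{assumption}

\begin{assumption}\label{a5}
$\gamma(0)\leq C_0\nu_n^{1/2}$ and $\|a_r(w)-a_r(w')\|_2\leq\nu_n^{1/2}\varpi(|w-w'|)$ for $r=1,2$, where $\varpi$ is a fixed function with $\varpi(0+)=0$.
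\end{assumption}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold.

(i) Under Assumption \ref{a5},
\begin{equation}\label{opt}
\frac{L(\widehat h_2)}{\min_{h\in\Hn}L(h)}\toP1.
\end{equation}
Moreover $\max_{h\in\Hn}|L(h)/M(h)-1|\toP0$ and $\widehat h_2/h_{\sf opt}\toP1$.

(ii) If $d\geq3$, then (\ref{opt}) holds without Assumption \ref{a5}.
\end{theorem}

\begin{remark}\label{r3}
(i) For a fixed model, degenerate or not, Assumption \ref{a5} amounts to mean square continuity of $a_1(w)$ and $a_2(w)$. The theorem therefore covers degenerate models with dependent residuals, such as $Y_{ij}=g(W_{ij})+U_iU_j+V_{ij}$ with symmetric signs $U_i$ and normal $V_{ij}$. These fall under neither case of the limit theorem of BLL.

(ii) Intermediate regimes are illustrated by
\begin{equation}\label{ex}
Y_{ij}=g(W_{ij})+\sigma_n(U_i+U_j)+(1-2\sigma_n^2)^{1/2}V_{ij},
\end{equation}
with standard normal $U_i,V_{ij}$ and any sequence $\sigma_n\in[0,1/2]$. Here $\nu_n\asymp\sigma_n^2$ and Assumption \ref{a5} holds. The two endpoints give the Gaussian error designs of BLL.

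(iii) In Theorem \ref{t2}(ii) the node effects may change arbitrarily with $n$. They may be carried by rare nodes, be confined to a shrinking region or oscillate rapidly in $w$.
\end{remark}

\subsection{Deleting fewer than two nodes}

For $s=0,1$ let $\chi_s=(2-s)K_0(0)-\kappa$. Both constants are positive, since Assumption \ref{a3}(i) gives $\kappa<K_0(0)$. We also require that
\begin{equation}\label{joint}
\big\|\Pp(Y_{12}\leq\Q(w)\mid W_{12}=w,U_1,U_2)-\tau\big\|_p\leq C_0\,p\,\nu_n^{1/2}\quad\text{for all $w$ and }p\geq2.
\end{equation}
This is automatic in a fixed non-degenerate model, and it holds in (\ref{ex}).

\begin{theorem}\label{t3}
Let Assumptions \ref{a1}--\ref{a5} and (\ref{joint}) hold, and let $s\in\{0,1\}$.

(i) Uniformly over $h\in\Hn$,
\begin{equation}\label{wrong}
\CV_s(h)-\CV^\circ=\frac12\Big[Bh^4-\frac{\chi_s\nu_n}{nh^d}+\frac{\nu^\dag}{n^2h^{2d}}\Big]+o_P(M(h)).
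\end{equation}

(ii) $L(\widehat h_s)/\min_{\Hn}L\toP1$ if and only if $n^{2/(d+2)}\nu_n\to0$.

(iii) Suppose that $n^{2/(d+2)}\nu_n\to\infty$, and put $\overline m=\max\{nh_{\min}^d,\ 2\nu^\dag/(\chi_s\nu_n)\}$. Then $n\widehat h_s^d/\overline m\toP1$, the loss $L(\widehat h_s)$ has exact order $\nu_n/\overline m$ in probability, and $L(\widehat h_s)/\min_{\Hn}L\toP\infty$.
\end{theorem}

\begin{remark}
Comparison of (\ref{wrong}) with (\ref{M}) shows that these criteria reward the node variance when they should penalize it. The threshold in (ii) is exactly the level at which the node term starts to contribute to $\min M$. In a fixed non-degenerate model, $\widehat h_s/h_{\min}\toP1$. On the grid (\ref{grid}) the loss then has order $\exp\{-(\log\log n)^2\}$, while LTNO achieves $n^{-4/(d+4)}$ on the same grid.
\end{remark}

\subsection{Minimax rate}

For $\overline\gamma\in[0,1]$, let ${\cal P}(\beta,\overline\gamma)$ be the set of models (\ref{model}) that satisfy Assumptions \ref{a1} and \ref{a2} and $\gamma(\infty)\leq\overline\gamma$, where $C_0$ is sufficiently large given $\tau$. Put
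\[
\varphi_n=(\overline\gamma^2/n)^{2\beta/(2\beta+d)}+n^{-2\beta/(\beta+d)}.
\]
For any estimator $\widetilde\Q$, define $L(\widetilde\Q)$ as in (\ref{loss}).

\begin{theorem}\label{t4}
Let Assumption \ref{a3} hold. Suppose that consecutive grid points have ratio at most two, $h_{\min}\leq n^{-1/(\beta+d)}$ and $h_{\max}\geq n^{-1/(2\beta+d)}$. There are $c,C>0$ such that, for large $n$ and all $\overline\gamma\in[0,1]$,
\[
\sup_{{\cal P}(\beta,\overline\gamma)}\Pp\big(L(\widehat h_2)>C\varphi_n\big)\leq n^{-2},\qquad
\inf_{\widetilde\Q}\sup_{{\cal P}(\beta,\overline\gamma)}\Pp\big(L(\widetilde\Q)>c\varphi_n\big)\geq c.
\]
\end{theorem}

Thus LTNO adapts to $\beta$ and $\overline\gamma$ without a logarithmic loss. For $\overline\gamma=1$, the order of $\varphi_n$ is the pointwise rate of Graham, Niu and Powell (2021), and our lower bound uses their reduction to node-level data.

\section{Conclusion}\label{sec4}

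LTNO cross validation selects an asymptotically optimal bandwidth for dyadic quantile regression without a preliminary test of degeneracy. Deleting one dyad or one node fails as soon as the node effects contribute to the estimation error. The results are proved for compactly supported kernels, finite grids and complete networks. We have not determined whether the condition $d\geq3$ in Theorem \ref{t2}(ii) is necessary, and we do not claim that the term $n^{-3/2}$ in (\ref{oracle}) is sharp.

\appendix
\section*{Appendix A: Proofs of the main results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $n$ is large and $c,C$ are generic positive constants. We condition on $X_1,\dots,X_n$, taken in the event of Lemma \ref{l2}(i). Thus $\E$ and $\|\cdot\|_p$ refer to the independent variables $U_k$ and $V_{kl}$.

For a random vector $\xi$ and a number $y$, we write $\xi\prec y$ or $\xi=O_\prec(y)$ if
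\[
\|\xi\|_p\leq(p\log n)^Cy\quad\text{for all }p\geq2,
\]
uniformly in $h$ and in the node indices. This relation is preserved by sums, products, conditional expectations and maxima of polynomially many variables. By Markov's inequality it implies $|\xi|\leq(\log n)^{C'}y$ outside an event whose probability is below any given power of $1/n$. By Assumption \ref{a3}(ii), any positive power of $h$ or $1/m$ absorbs any power of $\log n$.

Let $\E_k$ integrate out $U_k$, let $D_k=1-\E_k$, and let $\nabla_k\xi$ be $\xi$ minus its value after $U_k$ is replaced by an independent copy. Define $\nabla_{(kl)}$ in the same way for $V_{kl}$. Jensen's inequality gives $\|D_k\xi\|_p\leq\|\nabla_k\xi\|_p$ and, for $k\neq l$, $\|D_kD_l\xi\|_p\leq\|\nabla_k\nabla_l\xi\|_p$.

Fix $h$ and a pair $(i,j)$. Put $w=W_{ij}$ and $\Q_{ij}=\Q(w)$, and let $\cal T$ be the set of dyads that avoid $i$ and $j$. Let ${\cal N}_{ij}$ be the set of nodes $k$ with $X_k$ within sup-distance $h$ of $X_i$ or $X_j$, so that $|{\cal N}_{ij}|\leq Cm$. Every fit at $w$ depends only on variables indexed by ${\cal N}_{ij}$. Define
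\begin{gather*}
z_{kl}=\big(1,(W_{kl}-w)\T/h\big)\T,\qquad \pi_{kl}=m^{-2}K\big((W_{kl}-w)/h\big),\\
\Psi(\theta)=\sum_{\cal T}\pi_{kl}z_{kl}\big[I(Y_{kl}\leq z_{kl}\T\theta)-\tau\big],\qquad \overline\Psi=\E\Psi.
\end{gather*}
Then $\Psi$ is a subgradient of $m^{-2}$ times (\ref{fit}).

Let $\theta^\circ=(\Q(w),h\dot\Q(w)\T)\T$. Assumptions \ref{a1} and \ref{a2} give $\overline\Psi(\theta^\circ)=O(h^\beta)$. By Assumption \ref{a2}(ii) and Lemma \ref{l2}, the Jacobian of $\overline\Psi$ is Lipschitz, and its eigenvalues are at least $c$ on a ball of fixed radius around $\theta^\circ$. Being the gradient of a convex function, $\overline\Psi$ therefore has a zero $\theta^*$ with $|\theta^*-\theta^\circ|\leq Ch^\beta$. With $e_1$ the first unit vector, put
\[
y_{kl}=z_{kl}\T\theta^*,\quad q_{ij}=e_1\T\theta^*,\quad J=\sum_{\cal T}\pi_{kl}f(y_{kl}|W_{kl})z_{kl}z_{kl}\T,\quad \omega_{kl}=\pi_{kl}e_1\T J^{-1}z_{kl}.
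\]
Then $|\omega_{kl}|\leq Cm^{-2}$. We choose $C_1$ so that $|y_{kl}-\Q(W_{kl})|\leq C_1h^\beta$ whenever $\pi_{kl}>0$. In particular $|q_{ij}-\Q_{ij}|\leq C_1h^\beta$. Next let $\psi_{kl}=I(Y_{kl}\leq y_{kl})-F(y_{kl}|W_{kl})$ and
\begin{gather*}
\Pi_{ij}=-\sum_{\cal T}\omega_{kl}\psi_{kl},\qquad \zeta_{ij}=\sum_{k\notin\{i,j\}}\zeta_{ij,k},\\
\zeta_{ij,k}=-\sum_{l\notin\{i,j,k\}}\big[\omega_{kl}a_1(y_{kl},W_{kl},U_k)+\omega_{lk}a_2(y_{lk},W_{lk},U_k)\big].
\end{gather*}
For $k\notin\{i,j\}$ we have $\zeta_{ij,k}=\E(\Pi_{ij}|U_k)$, so $\zeta_{ij}$ is the H\'ajek projection of $\Pi_{ij}$. We use the formula for $\zeta_{ij,k}$ also when $k\in\{i,j\}$. Always $|\zeta_{ij,k}|\leq C/m$.

In the proofs every fit at $W_{ij}$ is clipped to $[\Q_{ij}-1,\Q_{ij}+1]$. By Lemma \ref{l3}, with probability at least $1-n^{-3}$ this changes none of the fits in Section \ref{sec2}. Let $g_{ij}$ be the clipped LTNO fit, and put
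\[
r_{ij}=\|g_{ij}-\Q_{ij}\|_2,\qquad \delta=\gamma_hm^{-1/2}+m^{-1},\qquad \eta=\delta^{1/2}m^{-5/4}.
\]
Note that $m^{-1}\leq\delta\leq m^{-1/2}$ and $m^{-7/4}\leq\eta\leq m^{-3/2}$.

\begin{proof}[\bf Proof of Proposition \ref{p1}]
Put $P_{ij}(y)=\Pp(Y_{ij}\leq y|U_i,U_j)$. Decompose
\[
I(Y_{ij}\leq y)-\tau=[F(y|W_{ij})-\tau]+a_1(y,W_{ij},U_i)+a_2(y,W_{ij},U_j)+a_{3,ij}(y)+a_{4,ij}(y),
\]
where $a_{4,ij}(y)=I(Y_{ij}\leq y)-P_{ij}(y)$. The interaction $a_{3,ij}$ is a function of $(U_i,U_j)$ with $\E_ia_{3,ij}=\E_ja_{3,ij}=0$. All five terms are bounded, and the first four are Lipschitz in $y$ by Assumption \ref{a2}(iii). Let $\Lambda_{ij}(y),A_{1,ij}(y),\dots,A_{4,ij}(y)$ be their integrals from $\Q_{ij}$ to $y$. The integral of the left side is $\rho_\tau(Y_{ij}-y)-\rho_\tau(Y_{ij}-\Q_{ij})$, so
\begin{equation}\label{dec}
\CV_2(h)-\CV^\circ=\av{\Lambda_{ij}(g_{ij})}+\sum_{r=1}^4\av{A_{r,ij}(g_{ij})}.
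\end{equation}

Define $R=R(h)=\E\av{\Lambda_{ij}(g_{ij})}$. Since $\Lambda_{ij}(y)\asymp(y-\Q_{ij})^2$ for $|y-\Q_{ij}|\leq1$, we have $R\asymp\langle r_{ij}^2\rangle$, and Lemma \ref{l3} gives (\ref{Rb}). In particular $1/m\leq CR^{1/2}$. We show that both differences in (\ref{approx}) are $O_\prec(\Omega)$, where
\[
\Omega=(m^{-c}+h^c)R+(R\Delta)^{1/2}+\Delta.
\]
Then (\ref{approx}) follows from a union bound over $\Hn$ and the inequality $(R\Delta)^{1/2}\leq xR+\Delta/x$, with $x$ a negative power of $\log n$.

\smallskip\noindent{\em Step 1: the mean term.}
We have $|\Lambda_{ij}'(y)|\leq C|y-\Q_{ij}|$, so Lemma \ref{l3}(i) and (iii) give $\Lambda_{ij}(g_{ij})-\Lambda_{ij}(q_{ij})\prec r_{ij}\delta$. By Lemma \ref{l2}(ii),
\[
\av{\Lambda_{ij}(g_{ij})}-R\prec\delta(h^dR)^{1/2}=\gamma_h(R/n)^{1/2}+h^{d/2}R^{1/2}/m\leq C\Omega.
\]

\smallskip\noindent{\em Step 2: the dyad and interaction terms.}
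The fit $g_{ij}$ does not depend on $U_i$, $U_j$ or $V_{ij}$. Hence $A_{4,ij}(g_{ij})$ has mean zero over $V_{ij}$, and it is $O_\prec(r_{ij})$. It depends on at most $Cm^2$ other dyad shocks, and resampling one of them changes it by $O_\prec(\eta)$. Lemma \ref{l1}(ii), applied to the variables $V_{kl}$, gives
\begin{equation}\label{A4}
\av{A_{4,ij}(g_{ij})}\prec(R^{1/2}+m\eta)/n.
\end{equation}

Now let $\xi_{ij}=A_{3,ij}(g_{ij})$, so that $\E_i\xi_{ij}=\E_j\xi_{ij}=0$ and $\xi_{ij}\prec r_{ij}$. A function $\phi$ with a bounded Lipschitz derivative satisfies
\[
|\phi(x_0)-\phi(x_1)-\phi(x_2)+\phi(x_3)|\leq C|x_0-x_1-x_2+x_3|+C|x_0-x_1||x_0-x_2|.
\]
For distinct $k,l\in{\cal N}_{ij}\setminus\{i,j\}$, Lemma \ref{l3}(ii) therefore gives $\nabla_k\xi_{ij}\prec\delta m^{-1/2}$ and $\nabla_k\nabla_l\xi_{ij}\prec\eta+\delta^2/m\leq2\eta$. Grouping $(k,l)$ by the number of distinct indices outside $\{i,j\}$, we obtain
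\[
\sum_{k,l}\|D_kD_l\xi_{ij}\|_p^2\leq(p\log n)^C(r_{ij}^2+\delta^2+m^2\eta^2).
\]
Since $\delta\leq m\eta$, Lemma \ref{l1}(iii) shows that (\ref{A4}) also holds for $A_{3,ij}$.

To compare (\ref{A4}) with $\Omega$, note that $\gamma_h^{1/2}/n\leq\Delta^{3/4}$ and $1/n\leq\Delta^{5/8}$. Hence
\[
\frac{m\eta}n\leq\frac{\gamma_h^{1/2}m^{-1/2}+m^{-3/4}}n\leq C\big(R^{1/4}\Delta^{3/4}+R^{3/8}\Delta^{5/8}\big)\leq C\Omega.
\]
Also $R^{1/2}/n\leq\Omega$.

\smallskip\noindent{\em Step 3: the node terms.}
We treat $A_{1,ij}$; the argument for $A_{2,ij}$ is the same. Put $\alpha_{ij}=a_1(q_{ij},W_{ij},U_i)\prec\gamma_h$ and
\begin{align*}
\xi_{ij}&=A_{1,ij}(g_{ij})-\alpha_{ij}\zeta_{ij}\\
&=A_{1,ij}(q_{ij})+\alpha_{ij}(g_{ij}-q_{ij}-\zeta_{ij})+\int_{q_{ij}}^{g_{ij}}[a_1(y,W_{ij},U_i)-\alpha_{ij}]\,dy.
\end{align*}
Then $\E_i\xi_{ij}=0$, and $\xi_{ij}$ does not depend on $U_j$. The last integrand is $O(|y-q_{ij}|)$. By Lemma \ref{l3}, for $k\in{\cal N}_{ij}\setminus\{i,j\}$,
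\[
\xi_{ij}\prec\gamma_hr_{ij}+\gamma_h/m+\delta r_{ij},\qquad \nabla_k\xi_{ij}\prec\gamma_hm^{-3/2}+r_{ij}\delta m^{-1/2}.
\]
As $r_{ij}\geq c/m$, we get $\sum_k\|D_k\xi_{ij}\|_p^2\leq(p\log n)^C(\gamma_h+\delta)^2r_{ij}^2$. Apply Lemma \ref{l1}(ii) to $\xi_i=\sum_j\xi_{ij}$, using $\|D_k\xi_i\|_p^2\leq n\sum_j\|D_k\xi_{ij}\|_p^2$. This yields
\[
\av{\xi_{ij}}\prec(\gamma_h+\delta)(R/n)^{1/2}\leq C\Omega.
\]

For the remaining part we use the standard decoupling identity
\[
\sum_{i\neq j}\alpha_{ij}\zeta_{ij}=\frac4{2^n}\sum_{S\subset\{1,\dots,n\}}\ \sum_{i\in S}\Big[\sum_{j\neq i}\alpha_{ij}\sum_{k\notin S\cup\{j\}}\zeta_{ij,k}\Big].
\]
Fix $S$. Given $\{U_k:k\notin S\}$, the bracketed terms are independent and centered. By Lemma \ref{l3}(iii), the $i$-th is $O_\prec(\gamma_h\sum_jr_{ij})$. Lemma \ref{l1}(i) and the Cauchy--Schwarz inequality give $\av{\alpha_{ij}\zeta_{ij}}\prec\gamma_h(R/n)^{1/2}\leq\Omega$. Together with (\ref{dec}), Steps 1--3 prove the bound for $\CV_2$.

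\smallskip\noindent{\em Step 4: the loss.}
Let $\widehat g_{ij}$ be the clipped full-sample fit. By Lemma \ref{l3}(iv),
\begin{equation}\label{own}
\widehat g_{ij}-g_{ij}=\zeta_{ij,i}+\zeta_{ij,j}+O_\prec(h^\beta/m+m^{-3/2}).
\end{equation}
We compare the effect of node $i$ on its own fit with its effect on nearby fits. Let $\varepsilon=m^{-1/(d+2)}$. There are at least $c\varepsilon^dm=c\varepsilon^{-2}$ nodes $i'\notin\{i,j\}$ with $|X_{i'}-X_i|_\infty\leq\varepsilon h$.

For each of the pairs $(i,j)$ and $(i',j)$, the matrix $J$ is within $C(h^\beta+1/m)$ of $\sum_{k\neq l}\pi_{kl}f_0(W_{kl})z_{kl}z_{kl}\T$. Since $K$ is Lipschitz, this sum changes by $O(\varepsilon)$ between the two pairs. The weights $\omega_{kl}$ therefore change by $O((\varepsilon+h^\beta)m^{-2})$. The thresholds $y_{kl}$ that carry weight are within $C_1h^\beta$ of $\Q(W_{kl})$, and the ranges of summation in $\zeta_{ij,i}$ and $\zeta_{i'j,i}$ differ by one index. Hence
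\[
|\zeta_{ij,i}-\zeta_{i'j,i}|\leq C(\varepsilon+h^\beta)/m.
\]
Square, average over $i'$ and sum over $i$. Since $\sum_{i\notin\{i',j\}}\E\zeta_{i'j,i}^2=\E\zeta_{i'j}^2$,
\[
\sum_{i\neq j}\E\zeta_{ij,i}^2\leq C\varepsilon^2\sum_{i'\neq j}\E\zeta_{i'j}^2+Cn(\varepsilon+h^\beta)^2m^{-2}\qquad\text{for each fixed }j.
\]
Lemma \ref{l3}(iii) now gives $\E\langle\zeta_{ij,i}^2\rangle\prec(\varepsilon+h^\beta)^2R$. Moreover $\langle\zeta_{ij,i}^2\rangle$ is an average of $n$ independent variables bounded by $Cm^{-2}$, so it is within $O_\prec(n^{-1/2}R)$ of its mean. The same holds for $\zeta_{ij,j}$.

By (\ref{own}), $\langle(\widehat g_{ij}-g_{ij})^2\rangle\prec(m^{-c}+h^c)^2R$. Also $\langle(g_{ij}-\Q_{ij})^2\rangle\prec R$ and
\begin{equation}\label{cub}
\Lambda_{ij}(g_{ij})-\tfrac12f_0(W_{ij})(g_{ij}-\Q_{ij})^2\prec r_{ij}^3\leq C(h^\beta+\delta)r_{ij}^2.
\end{equation}
The Cauchy--Schwarz inequality gives $L(h)-\av{\Lambda_{ij}(g_{ij})}\prec(m^{-c}+h^c)R$, and Step 1 completes the proof.
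\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t1}]
Let $h$ minimize $L$. Put $x=(\log n)^{-2}$ and $E=(\log n)^C(\gamma(\infty)^2/n+n^{-3/2})$. From (\ref{approx}) and $\CV_2(\widehat h_2)\leq\CV_2(h)$,
\begin{gather*}
L(\widehat h_2)\leq(1+x)R(\widehat h_2)+E,\qquad (1-x)R(\widehat h_2)\leq(1+x)R(h)+2E,\\
(1-x)R(h)\leq L(h)+E.
\end{gather*}
Combining these and enlarging $C$ gives (\ref{oracle}).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t2}]
(i) Since $a_r$ is Lipschitz in $y$, we have $\gamma_h\leq C(\nu_n^{1/2}+h^2)$. Also $M(h)\geq cn^{-4/(d+2)}\geq cn^{-4/3}$. Hence $\Delta(h)\leq C(h^d+n^{-1/6})M(h)$. By Proposition \ref{p1} and Lemma \ref{l4}, uniformly over $\Hn$,
\begin{equation}\label{equiv}
L(h)=(1+o_P(1))M(h),\qquad \CV_2(h)-\CV^\circ=(1+o_P(1))M(h).
\end{equation}
This proves (\ref{opt}).

The order of $h_{\sf opt}$ lies between $n^{-1/(d+2)}$ and $n^{-1/(d+4)}$, so Assumption \ref{a4}(ii) gives $M(\widehat h_2)/M(h_{\sf opt})\toP1$. The function $t\mapsto M(e^th_{\sf opt})/M(h_{\sf opt})$ is a convex combination of $e^{\lambda t}$, $\lambda\in\{4,-d,-2d\}$, with zero derivative at $t=0$. It is therefore at least $1+\min_\lambda(e^{\lambda t}-1-\lambda t)$. Thus $\widehat h_2/h_{\sf opt}\toP1$.

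(ii) Lemma \ref{l4}(i) gives $\langle(q_{ij}-\Q_{ij})^2\rangle\geq ch^4$ for all $h\in\Hn$, with probability tending to one. By Lemma \ref{l3}(iii),
\[
R(h)\geq(\log n)^{-C}(h^4+m^{-2})\geq(\log n)^{-C}n^{-4/(d+2)}\geq(\log n)^{-C}n^{-4/5}.
\]
As $\Delta(h)\leq1/n$, the right side of (\ref{approx}) is $o(R(h))$ uniformly, and (\ref{opt}) follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t3}]
(i) Let $\widetilde g_{ij}$ be one of the three fits used by $\CV_0$ and $\CV_1$. Let $S\subset\{i,j\}$ be the set of nodes that it retains, and take $\lambda_{ij}$ and $t$ from Lemma \ref{l3}(iv). Write $M=M(h)$. We have
\[
r_{ij}+\delta\leq CM^{1/2},\qquad m^{-1}\leq CM^{1/2},\qquad \nu_n\leq CmM,\qquad t\leq C(M/m)^{1/2}.
\]

The fit $\widetilde g_{ij}$ does not depend on $V_{ij}$. Lemma \ref{l3}(ii) and (iv) give $\widetilde g_{ij}-g_{ij}\prec t$ and $\nabla_{(kl)}\widetilde g_{ij}\prec t^{1/2}/m$. As in (\ref{A4}),
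\[
\av{A_{4,ij}(\widetilde g_{ij})}\prec(M^{1/2}+t^{1/2})/n\leq CM^{3/8}/n\leq Cn^{-1/6}M,
\]
and the same bound holds for $g_{ij}$.

Put $\mu_{ij}=P_{ij}(\Q_{ij})-\tau$, which is $O_\prec(\nu_n^{1/2})$ by (\ref{joint}). Apart from the $A_4$ terms, the difference between the check losses of $\widetilde g_{ij}$ and $g_{ij}$ is
\[
\int_{g_{ij}}^{\widetilde g_{ij}}[P_{ij}(y)-\tau]dy=\mu_{ij}\lambda_{ij}+O_\prec\big(\nu_n^{1/2}t^{1/2}/m+M^{1/2}t\big)=\mu_{ij}\lambda_{ij}+O_\prec(m^{-1/4}M).
\]
Further, $\mu_{ij}\lambda_{ij}\prec\nu_n^{1/2}t\leq CM$. By Lemma \ref{l2}(ii), $\av{\mu_{ij}\lambda_{ij}}$ is within $O_\prec(h^{d/2}M)$ of its mean. Pairs that are not regular, in the sense of Lemma \ref{l4}, contribute $O_\prec(hM)$ to that mean.

For a regular pair the dyad $(j,i)$ has zero weight. Conditioning on $(U_i,U_j)$ and using $\E\mu_{ij}=0$ gives $\E(\mu_{ij}\lambda_{ij})=\sum_{k\in S}\E(\mu_{ij}\zeta_{ij,k})$. Since $\E(\mu_{ij}|U_i)=a_1(\Q_{ij},W_{ij},U_i)$, equation (\ref{zeta}) yields
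\[
\E(\mu_{ij}\zeta_{ij,i})=-\frac{K_0(0)\|a_1(W_{ij})\|_2^2}{mf_0(W_{ij})f_X(X_i)}+o(M),
\]
and similarly for $j$. Averaging over pairs, we obtain
\[
\CV_s(h)-\CV_2(h)=-(1-s/2)K_0(0)\nu_n/m+o_P(M)
\]
uniformly in $h$. With (\ref{equiv}) this is (\ref{wrong}).

(iii) Put $h_0=n^{-1/(d+2)}$ and $m_0=nh_0^d=h_0^{-2}$. Then $\overline m=o(m_0)$. Let $y=\overline m/m$ and $v=\nu^\dag/(\nu_n\overline m)\leq\chi_s/2$. After multiplication by $2\overline m/\nu_n$, the right side of (\ref{wrong}) becomes
\[
(1+o_P(1))Bh^4\overline m/\nu_n-\chi_sy+vy^2+o_P(1+y^2).
\]
Either $v=\chi_s/2$, or $y\leq1$ on the whole grid. In both cases
\[
-\chi_sy+vy^2\geq-\chi_s+v+\chi_s(1-y)^2/2.
\]
The grid contains points with $y\to1$, and at those points $h^4\overline m/\nu_n\leq\overline m/(\nu_nm_0^2)\to0$. Hence $y\toP1$ at the minimizer. By (\ref{equiv}), $L(\widehat h_s)$ has order $\nu_n/\overline m$, whereas $\min L=O_P(M(h_0))=O_P(\nu_n/m_0)$.

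(ii) By (iii) and a subsequence argument, it is enough to consider $\nu_nm_0\to u\in[0,\infty)$. Put $x=h/h_0$. Up to errors $o_P(x^4+x^{-2d})$, the functions $2m_0^2(\CV_s-\CV^\circ)$ and $2m_0^2L$ equal
\[
Bx^4-\chi_sux^{-d}+\nu^\dag x^{-2d}\qquad\text{and}\qquad Bx^4+\kappa ux^{-d}+\nu^\dag x^{-2d}.
\]
Their minimizers are the unique roots of
\[
4Bx^{4+d}-2d\nu^\dag x^{-d}=-d\chi_su\qquad\text{and}\qquad 4Bx^{4+d}-2d\nu^\dag x^{-d}=d\kappa u.
\]
The common left side is strictly increasing, so the roots agree exactly when $u=0$. The loss ratio thus converges to one if $u=0$ and to a larger constant otherwise.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t4}]
Let $h_1=(\overline\gamma^2/n)^{1/(2\beta+d)}$ and $h_2=n^{-1/(\beta+d)}$. At a grid point within a factor two of $\max\{h_1,h_2\}$, (\ref{Rb}) gives $R(h)\leq C\varphi_n$. Since $2\beta/(\beta+d)\leq4/3$, we have $\overline\gamma^2/n+n^{-3/2}\leq n^{-c}\varphi_n$. The upper bound follows from (\ref{approx}) and (\ref{oracle}), which hold on the same event.

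For the lower bound, take $X_i$ uniform and $U_i,V_{ij}$ standard normal. Choose $h\asymp\max\{h_1,h_2\}$ with $1/h$ an integer. Let $\phi\neq0$ be smooth with support in $(0,1)^d$, and put $\phi_a(x)=\phi(x/h-a)$ for $a\in\{0,\dots,1/h-1\}^d$. With unknown signs $\epsilon$, consider
\begin{align*}
Y_{ij}&=ch^\beta\sum_a\epsilon_a\phi_a(X_i)+\overline\gamma U_i+V_{ij}&&\text{if }h_1\geq h_2,\\
Y_{ij}&=ch^\beta\sum_{a\neq b}\epsilon_{ab}\phi_a(X_i)\phi_b(X_j)+V_{ij}&&\text{if }h_1<h_2.
\end{align*}
For small $c$ these models lie in ${\cal P}(\beta,\overline\gamma)$. In particular $a_2=0$ and $\|a_1\|_p\leq(2\pi)^{-1/2}\overline\gamma\|U_1-U_2\|_p\leq p\overline\gamma$.

With probability tending to one, $\sum_i\phi_a(X_i)^2\asymp m$ for all $a$. Condition on such a design. In the first family the data are a function of $\{V_{ij}\}$ and the $n$ variables $ch^\beta\sum_a\epsilon_a\phi_a(X_i)+\overline\gamma U_i$. Changing one sign thus gives a Kullback--Leibler divergence of at most $Cmh^{2\beta}/\overline\gamma^2\leq C$. In the second family the divergence is at most $Cm^2h^{2\beta}\leq C$.

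As in Assouad's lemma (Tsybakov, 2009, Chapter 2), under independent uniform signs any estimate of a given sign is wrong with probability at least some $c'>0$. Hence, with probability at least $c'/2$, a fraction $c'/2$ or more of the signs is wrong. Estimate each sign from $\widetilde\Q$ by least squares on its own cell. Each wrong sign contributes at least $ch^{2\beta}$, divided by the number of signs, to $L(\widetilde\Q)$. Since $h^{2\beta}\asymp\varphi_n$, the result follows.
\end{proof}

\section*{Appendix B: Technical lemmas and their proofs}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

The proof of part (ii) below is the nested partition argument of Bousquet, Klochkov and Zhivotovskiy (2020), with a random partition. A related bound in terms of the Frobenius norm of a sensitivity matrix is given by Nguyen-Cung and Nguyen (2026). We need differences measured in $L_p$, because the fits are stable only with high probability and because this form can be iterated.

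\begin{lemma}\label{l1}
Let $Z_0,Z_1,\dots,Z_N$ be independent and let $p\geq2$. For $k\geq1$ let $\E_k$ integrate out $Z_k$, and put $D_k=1-\E_k$ and $\E_S=\prod_{k\in S}\E_k$. All variables below are functions of the $Z_k$ in $L_p$.

(i) Martingale differences satisfy $\|\sum_kd_k\|_p\leq p(\sum_k\|d_k\|_p^2)^{1/2}$. Consequently $\|\xi-\E_S\xi\|_p\leq p(\sum_{k\in S}\|D_k\xi\|_p^2)^{1/2}$.

(ii) If $\E_i\xi_i=0$ for every $i$, then
\[
\Big\|\sum_i\xi_i\Big\|_p\leq Cp^2\log(2N)\Big(\sum_{i,k}\|D_k\xi_i\|_p^2\Big)^{1/2}.
\]

(iii) If $\E_i\xi_{ij}=\E_j\xi_{ij}=0$ for all $i\neq j$, then
\[
\Big\|\sum_{i\neq j}\xi_{ij}\Big\|_p\leq Cp^4\log^2(2N)\Big(\sum_{i\neq j}\sum_{k,l}\|D_kD_l\xi_{ij}\|_p^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l1}]
(i) Burkholder (1988) proves $\|\sum d_k\|_p\leq(p-1)\|(\sum d_k^2)^{1/2}\|_p$, and Minkowski's inequality gives the first claim. For the second, integrate out the variables in $S$ one at a time.

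(ii) By adding zero terms, assume $N=2^H\geq2$. Place the indices at the leaves of a complete binary tree. Let $S_l(i)$ be the block of size $2^l$ containing $i$, and let $S_l'(i)$ be its sibling. Put $b_{ik}=\|D_k\xi_i\|_p$ and $\xi_i^l=\E_{S_l(i)\setminus\{i\}}\xi_i$, so that $\xi_i^0=\xi_i$. By (i),
\[
\|\xi_i^l-\xi_i^{l+1}\|_p\leq\|\xi_i-\E_{S_l'(i)}\xi_i\|_p\leq p\Big(\sum_{k\in S_l'(i)}b_{ik}^2\Big)^{1/2}.
\]
As $i$ runs over one block of size $2^l$, the variables $\xi_i^l-\xi_i^{l+1}$ are independent and centered given the $Z_k$ outside that block. Apply (i) within each block, and then the triangle and Cauchy--Schwarz inequalities over the $N2^{-l}$ blocks:
\[
\Big\|\sum_i(\xi_i^l-\xi_i^{l+1})\Big\|_p\leq p^2\Big(N2^{-l}\sum_i\sum_{k\in S_l'(i)}b_{ik}^2\Big)^{1/2}.
\]
Likewise $\|\sum_i\xi_i^H\|_p\leq p(\sum_ib_{ii}^2)^{1/2}$, because $D_i\xi_i=\xi_i$. The sum of these bounds dominates $\|\sum_i\xi_i\|_p$ for every placement. Under a uniformly random placement, a given $k\neq i$ lies in $S_l'(i)$ with probability $2^l/(N-1)$. Averaging over placements and using Jensen's inequality proves (ii).

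(iii) Apply (ii) to $\xi_i=\sum_j\xi_{ij}$. Then, for fixed $i$ and $k$, apply it again to $\sum_jD_k\xi_{ij}$. This is allowed because $\E_jD_k\xi_{ij}=D_k\E_j\xi_{ij}=0$.
\end{proof}

\begin{lemma}\label{l2}
Let Assumptions \ref{a2}(i) and \ref{a3} hold, and put $\varepsilon=m^{-1/(d+2)}$.

(i) With probability at least $1-n^{-3}$, the following hold for all $h\in\Hn$ and $i\neq j$. At most $Cm$ nodes satisfy $|X_k-X_i|_\infty\leq2h$, and at least $c\varepsilon^dm$ satisfy $|X_k-X_i|_\infty\leq\varepsilon h$. If $\phi$ is $K_0^2$, or $K_0$ times a monomial of degree at most two, then
\begin{equation}\label{mom}
\Big|\frac1m\sum_k\phi\Big(\frac{X_k-X_i}h\Big)-\int\phi(s)f_X(X_i+hs)ds\Big|\leq C\Big(\frac{\log n}m\Big)^{1/2}.
\end{equation}
The eigenvalues of $\sum_{\cal T}\pi_{kl}z_{kl}z_{kl}\T$ lie in $[c,C]$.

(ii) On this event, suppose that $\xi_{ij}$ depends only on the $U_k$ and $V_{kl}$ with $k,l\in{\cal N}_{ij}$, and that $\xi_{ij}-\E\xi_{ij}\prec x_{ij}$. Then $\av{\xi_{ij}-\E\xi_{ij}}\prec(h^d\langle x_{ij}^2\rangle)^{1/2}$.
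\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l2}]
(i) The counts and (\ref{mom}) follow from Bernstein's inequality given $X_i$ and a union bound. Each entry of $\sum_{k,l}\pi_{kl}z_{kl}z_{kl}\T$ is a product of two of the sums in (\ref{mom}), and restricting to $\cal T$ changes it by $O(1/m)$. The matrix is thus within $o(1)$ of $\int(1,s\T)\T(1,s\T)K(s)f_W(w+hs)ds$. Even at the boundary, $K(s)f_W(w+hs)\geq c$ on a cube of fixed size with a corner at zero. This gives the eigenvalue bounds.

(ii) We use a coloring argument, as in Janson (2004). If ${\cal N}_{ij}$ meets ${\cal N}_{i'j'}$, then $X_{i'}$ or $X_{j'}$ is within $2h$ of $X_i$ or $X_j$. Each pair therefore conflicts with at most $Cmn$ others. The pairs can be split into at most $Cmn+1$ classes within which the neighborhoods are disjoint, so that the $\xi_{ij}$ are independent. Lemma \ref{l1}(i) within classes and the Cauchy--Schwarz inequality across classes give $\sum(\xi_{ij}-\E\xi_{ij})\prec(mn\sum x_{ij}^2)^{1/2}$. Now divide by $n(n-1)$.
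\end{proof}

\begin{lemma}\label{l3}
Let Assumptions \ref{a1}--\ref{a3} hold. We drop the subscript $ij$, so that $\zeta_k$ means $\zeta_{ij,k}$.

(i) $g-q\prec\delta$, $\ g-q-\Pi\prec\delta m^{-1/2}$, $\ \Pi-\zeta\prec1/m$ and $r\leq C(h^\beta+\delta)$.

(ii) For $k\neq l$,
\[
\nabla_kg\prec\delta m^{-1/2},\qquad\nabla_k(g-\zeta)\prec m^{-3/2},\qquad\nabla_k\nabla_lg\prec\eta,\qquad\nabla_{(kl)}g\prec\eta.
\]

(iii) $r\geq c/m$. Each of $g-\Q$, $q-\Q$ and $\sum_{k\in S}\zeta_k$ is $O_\prec(r)$, for any fixed set $S$ of nodes other than $i$ and $j$.

(iv) Let $\widetilde g$ be the fit from ${\cal T}\cup{\cal A}$, where $\cal A$ is a fixed set of dyads involving $i$ or $j$. Put
\[
\lambda=-\sum_{\cal A}\omega_{kl}[I(Y_{kl}\leq y_{kl})-\tau],\qquad t=\delta m^{-1/2}+h^\beta/m.
\]
Then $\lambda\prec t$ and $\widetilde g-g-\lambda\prec t^{1/2}/m$. If $\cal A$ contains all such dyads, then $\lambda-\zeta_i-\zeta_j\prec h^\beta/m+m^{-3/2}$.

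The probability that clipping changes $g$ or $\widetilde g$ is smaller than every power of $1/n$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l3}]
{\em Step 1: linear statistics.}
Fix a node $k$ and consider $T_k=\sum_l(c_{kl}\psi_{kl}+c_{lk}\psi_{lk})$, where the coefficients are deterministic and $|c_{kl}|\leq C\pi_{kl}$ for all dyads. Given $U_k$, its $O(m)$ summands are independent. Hence
\begin{equation}\label{row}
T_k-\E(T_k|U_k)\prec m^{-3/2},\qquad\E(T_k|U_k)\prec\gamma_h/m.
\end{equation}
Since $\Psi(\theta^*)=\sum_{\cal T}\pi_{kl}z_{kl}\psi_{kl}$, it follows that $\nabla_k\Psi(\theta^*)\prec\delta m^{-1/2}$ and $\nabla_k(\Pi-\zeta)\prec m^{-3/2}$. Resampling one $V_{kl}$ changes $\Psi(\theta^*)$ and $\Pi$ by $O(m^{-2})$, and $\nabla_k\nabla_l\Pi=O(m^{-2})$. Lemma \ref{l1}(i) gives $\Psi(\theta^*)\prec\delta$ and $\Pi-\zeta\prec1/m$. With $p=2$ these steps involve no logarithms, so $\|\Pi\|_2\leq C\delta$. The two bounds on $\lambda$ in (iv) follow from (\ref{row}) and $F(y_{kl}|W_{kl})-\tau=O(h^\beta)$.

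\smallskip\noindent{\em Step 2: oscillation of the score.}
Let $\cal B$ be a ball of small fixed radius around $\theta^*$ on which the Jacobian of $\overline\Psi$ has eigenvalues at least $c$. With $U=(U_1,\dots,U_n)$, put $\Psi_1=\Psi-\E(\Psi|U)$ and $\Psi_2=\E(\Psi|U)-\overline\Psi$. We claim that there is a variable $\Gamma\geq1$ with $\Gamma\prec1$ such that $|\Psi(\theta^*)|\leq\Gamma\delta$ and, for all $\theta,\theta'\in\cal B$ with $x=|\theta-\theta'|$,
\begin{equation}\label{osc}
|\Psi_1(\theta)-\Psi_1(\theta')|\leq\Gamma\Big(\frac{x^{1/2}}m+\frac1{m^2}\Big),\qquad
|\Psi_2(\theta)-\Psi_2(\theta')|\leq\Gamma\Big(\frac x{m^{1/2}}+\frac1{m^2}\Big).
\end{equation}
For fixed $\theta,\theta'$, the first increment is, given $U$, a sum of independent centered terms bounded by $Cm^{-2}$, with total variance at most $Cx/m^2$. Bernstein's inequality applies. The second increment changes by at most $Cx/m$ when one of the $O(m)$ relevant $U_k$ changes, so Lemma \ref{l1}(i) applies. Take the maximum over pairs in a net of mesh $n^{-2}$. Moving $\theta$ to the nearest net point $\overline\theta$ changes $\E(\Psi|U)$ and $\overline\Psi$ by $O(n^{-2})$. It changes $\Psi$ by at most $Cm^{-2}$ times the number of weighted dyads with $|Y_{kl}-z_{kl}\T\overline\theta|\leq Cn^{-2}$. Given $U$, that number is a sum of independent indicators with bounded total mean, so its maximum over the net is $O_\prec(1)$. This proves the claim.

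From now on we work on the event $\{\Gamma\leq m^{1/8}\}$. Its complement has probability smaller than every power of $1/n$. On the complement, the variables in the lemma are bounded by $C\leq C\Gamma^{16}m^{-2}\prec m^{-2}$, which is absorbed by every bound asserted.

Combining (\ref{osc}) with $|\overline\Psi(\theta)-\overline\Psi(\theta')|\geq cx$, and then with the Lipschitz property of the Jacobian, gives
\begin{gather}
x\leq C|\Psi(\theta)-\Psi(\theta')|+C\Gamma^2m^{-2},\label{inv}\\
|\Psi(\theta)-\Psi(\theta')-J(\theta-\theta')|\leq\Gamma\Big(\frac{x^{1/2}}m+\frac x{m^{1/2}}+\frac2{m^2}\Big)+Cx\big(|\theta-\theta^*|+|\theta'-\theta^*|\big).\label{lin}
\end{gather}

\smallskip\noindent{\em Step 3: linearization.}
By (\ref{osc}), $(\theta-\theta^*)\T\Psi(\theta)\geq c$ on the boundary of $\cal B$. By convexity, every minimizer $\widehat\theta$ of (\ref{fit}) lies in $\cal B$, and so clipping is inactive.

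Given $U$, the outcomes are independent and continuous. Any $2d+2$ of the vectors $z_{kl}$ are linearly dependent, so almost surely no $\theta$ fits $2d+2$ outcomes exactly. Zero is a subgradient at $\widehat\theta$, and subgradients differ only through outcomes fitted exactly. Hence $|\Psi(\widehat\theta)|\leq Cm^{-2}$.

Now (\ref{inv}) gives $\widehat\theta-\theta^*\prec\delta$, and (\ref{lin}) gives
\[
g-q-\Pi\prec\delta^{1/2}/m+\delta m^{-1/2}+\delta^2\leq3\delta m^{-1/2}.
\]
With Step 1 this proves (i).

\smallskip\noindent{\em Step 4: perturbations.}
Let $\Psi'$ be the score after resampling one $U_k$, resampling one $V_{kl}$, or adding $\cal A$. Let $\widehat\theta'$ be the corresponding minimizer and $g'$ its intercept. Put $u=\delta m^{-1/2}$ in the first two cases and $u=t$ in the third. By Step 1, $(\Psi'-\Psi)(\theta^*)\prec u$, and $\delta m^{-1/2}\leq u\leq C/m$.

The difference $\Psi'-\Psi$ has $O(m)$ terms, so it is uniformly $O(1/m)$. As in Step 3, $\widehat\theta'\in\cal B$, $|\Psi'(\widehat\theta')|\leq Cm^{-2}$ and $\widehat\theta'-\theta^*\prec\delta$. One of those terms can differ between $\widehat\theta'$ and $\theta^*$ only if its outcome is within $C|\widehat\theta'-\theta^*|$ of its threshold $y_{kl}$. The number of these outcomes within distance $x$ of their thresholds is at most $\Gamma'(mx+1)$ for all $x>0$, with $\Gamma'\prec1$. To see this, condition on the node variables and apply Bernstein's inequality at the multiples of $1/m$ up to one, treating original and resampled outcomes separately. Therefore
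\[
\Psi(\widehat\theta)-\Psi(\widehat\theta')=(\Psi'-\Psi)(\widehat\theta')+O(m^{-2})=(\Psi'-\Psi)(\theta^*)+O_\prec(\delta/m).
\]
By (\ref{inv}), $\widehat\theta'-\widehat\theta\prec u$. Each of $um^{-1/2}$, $u\delta$ and $\delta/m$ is at most $Cu^{1/2}/m$, so (\ref{lin}) gives
\begin{equation}\label{pert}
g'-g=-e_1\T J^{-1}(\Psi'-\Psi)(\theta^*)+O_\prec(u^{1/2}/m).
\end{equation}
In the third case this completes (iv). In the first two it says that $\nabla_k(g-\Pi)\prec\eta$ and $\nabla_{(kl)}(g-\Pi)\prec\eta$. The first of these implies $\nabla_l\nabla_k(g-\Pi)\prec\eta$. Step 1 now gives (ii).

\smallskip\noindent{\em Step 5: the lower bound.}
Resample all the $V_{kl}$, keep $U$ fixed, and mark the new quantities by primes. Steps 1--3 apply to both samples. Here $\Psi'-\Psi=\Psi_1'-\Psi_1$, which is $O_\prec(1/m)$ at $\theta^*$. By (\ref{osc}), it changes by $O_\prec(\delta^{1/2}/m)$ between $\theta^*$ and $\widehat\theta'$. The argument leading to (\ref{pert}), with $u=1/m$, gives
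\[
g'-g=\Pi'-\Pi+O_\prec(m^{-5/4}).
\]
Assumption \ref{a2}(iii) gives $\E(\Pi'-\Pi)^2\geq c\sum_{\cal T}\omega_{kl}^2$. Since $\sum_{\cal T}\omega_{kl}f(y_{kl}|W_{kl})=e_1\T J^{-1}Je_1=1$ and there are $O(m^2)$ terms, $\sum_{\cal T}\omega_{kl}^2\geq cm^{-2}$. Hence $2r\geq\|g'-g\|_2\geq c/m$.

By (i), $g-\Q=(q-\Q)+\zeta+O_\prec(1/m)$. As $\E\zeta=0$, both $|q-\Q|$ and $\|\zeta\|_2$ are $O_\prec(r)$. The $\zeta_k$ are independent, centered and bounded by $C/m$, so Bernstein's inequality gives $\sum_{k\in S}\zeta_k\prec\|\zeta\|_2+1/m\prec r$. It follows that $g-\Q\prec r$, which proves (iii).
\end{proof}

Call $(i,j)$ {\em regular} if $|X_i-X_j|_\infty>2h$ and both $X_i$ and $X_j$ are more than $h$ away from the boundary. The boundary layer can be covered by $O(h^{1-d})$ cubes of side $h$. By Lemma \ref{l2}(i), the fraction of pairs that are not regular is therefore $O(h)$.

\begin{lemma}\label{l4}
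Let Assumptions \ref{a1}--\ref{a4} hold. The following statements are uniform over $h\in\Hn$ and regular pairs, with $w=W_{ij}$.

(i) $q_{ij}-\Q_{ij}=h^2b(w)+o(h^2)$.

(ii) Under Assumption \ref{a5}, for $|X_k-X_i|_\infty\leq h$, including $k=i$,
\begin{equation}\label{zeta}
\Big\|m\zeta_{ij,k}+\frac{K_0((X_k-X_i)/h)}{f_0(w)f_X(X_i)}\,a_1(\Q(w),w,U_k)\Big\|_2\leq o(1)\nu_n^{1/2}+Ch^2.
\end{equation}
The same holds near $X_j$ with $a_2$. Moreover $R(h)=(1+o_P(1))M(h)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{l4}]
By (\ref{mom}), continuity and the symmetry of $K_0$,
\[
J=f_0(w)f_W(w)\,{\sf diag}\Big\{1,\int ss\T K(s)ds\Big\}+o(1).
\]
Hence
\begin{equation}\label{om}
\omega_{kl}=\pi_{kl}\big\{[f_0(w)f_W(w)]^{-1}+o(1)\big\}.
\end{equation}

(i) We have $F(y_{kl}|W_{kl})-\tau=f(y_{kl}|W_{kl})[y_{kl}-\Q(W_{kl})]+O(h^4)$. Inserting this in $e_1\T J^{-1}\overline\Psi(\theta^*)=0$ gives
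\[
q_{ij}-\Q_{ij}=\sum_{\cal T}\omega_{kl}f(y_{kl}|W_{kl})\big[\Q(W_{kl})-z_{kl}\T\theta^\circ\big]+O(h^4).
\]
Taylor's formula, (\ref{om}) and (\ref{mom}) prove (i).

(ii) For a regular pair, no node is both a sender and a receiver among the weighted dyads. For a sender $k$ and $\pi_{kl}>0$, the variable $a_1(y_{kl},W_{kl},U_k)$ is within $o(1)\nu_n^{1/2}+Ch^2$ of $a_1(\Q(w),w,U_k)$ in $L_2$. Also $\|a_1(w)\|_2\leq C\nu_n^{1/2}$. Summing (\ref{om}) over $l$ gives (\ref{zeta}). Squaring and summing over $k$, with $M=M(h)$,
\[
\E\zeta_{ij}^2=\frac\kappa{mf_0(w)^2}\Big[\frac{\|a_1(w)\|_2^2}{f_X(X_i)}+\frac{\|a_2(w)\|_2^2}{f_X(X_j)}\Big]+o(M).
\]
The variables obtained from $\psi_{kl}$ by subtracting both node effects are uncorrelated, and have variance $\tau(1-\tau)+O(h^2+\nu_n)$. Thus
\[
\E(\Pi_{ij}-\zeta_{ij})^2=\frac{\kappa^2\tau(1-\tau)}{m^2f_0(w)^2f_W(w)}+o(M).
\]
Since $h^4+\delta^2\leq CM$, Lemma \ref{l3}(i) and (\ref{cub}) give
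\[
\E\Lambda_{ij}(g_{ij})=\tfrac12f_0(w)\big[h^4b(w)^2+\E\zeta_{ij}^2+\E(\Pi_{ij}-\zeta_{ij})^2\big]+o(M).
\]
Pairs that are not regular contribute $O(hM)$ to $R(h)$. The coefficients of $h^4$, $\nu_n/m$ and $m^{-2}$ above are uniformly bounded functions of $W_{ij}$ that do not involve $h$. (If $\nu_n=0$, the middle term is absent.) Their averages over pairs are within $O_P(n^{-1/2})$ of their integrals against $f_W$. These integrals are $B/2$, $\kappa/2$ and $\nu^\dag/2$, which proves the last claim.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. {\em Conference on Learning Theory}. arXiv:1910.07833.

Bravo, F., Li, D. and Li, Z. (2026). Nonparametric dyadic quantile regression. arXiv:2610.25009.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. {\em Ast\'erisque} 157--158, 75--94.

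Cattaneo, M. D., Feng, Y. and Underwood, W. G. (2024). Uniform inference for kernel density estimators with dyadic data. {\em Journal of the American Statistical Association} 119, 2695--2708.

Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. {\em Journal of the American Statistical Association} 113, 241--251.

Graham, B. S., Niu, F. and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

H\"ardle, W. and Marron, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. {\em Annals of Statistics} 13, 1465--1481.

Hart, J. D. (1991). Kernel regression estimation with time series errors. {\em Journal of the Royal Statistical Society B} 53, 173--187.

Hart, J. D. and Wehrly, T. E. (1993). Consistency of cross-validation when the data are curves. {\em Stochastic Processes and their Applications} 45, 351--361.

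Janson, S. (2004). Large deviations for sums of partly dependent random variables. {\em Random Structures and Algorithms} 24, 234--248.

Li, D., Li, Q. and Li, Z. (2021). Nonparametric quantile regression estimation with mixed discrete and continuous data. {\em Journal of Business and Economic Statistics} 39, 741--756.

Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. {\em Biometrika} 107, 257--276.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. {\em Econometrica} 89, 2143--2188.

Nguyen-Cung, T. and Nguyen, B. T. (2026). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

Park, Y. and Marcotte, E. M. (2012). Flaws in evaluation schemes for pair-input computational predictions. {\em Nature Methods} 9, 1134--1136.

Rice, J. A. and Silverman, B. W. (1991). Estimating the mean and covariance structure nonparametrically when the data are curves. {\em Journal of the Royal Statistical Society B} 53, 233--243.

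Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. {\em Annals of Statistics} 12, 1285--1297.

Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

\endgroup

\end{document}
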